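# Oracle-Free Online Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an auctioneer who faces adversarial bids and wants to earn as much as the best VCG auction with bidder-specific reserves in hindsight. Choosing the reserves is APX-hard. Known algorithms therefore lose a constant factor (Roughgarden and Wang, 2016) or call an oracle for the hard offline problem (Dudík et al., 2017). We show that both concessions can be avoided if the auctioneer may run other truthful auctions. For every fixed $\epsilon>0$, a polynomial-time algorithm earns a $1-\epsilon$ fraction of the benchmark, up to an additive term that is polynomial in the number of bidders and doubly logarithmic in the horizon.

This guarantee holds for (1) a single item and all matroids of bounded rank, and (2) multi-unit and position auctions of any size. We also obtain arbitrarily small additive regret in polynomial time for (3) graphic matroids and (4) matching markets in which each bidder accepts a bounded number of kinds of goods.

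Finally, we prove two limits. In general matroids, earning $0.85$ of the benchmark requires exponentially many independence queries or rounds. Even for one item, the degree of the polynomial must grow as $\epsilon$ shrinks, assuming local pseudorandom generators.

## 1 Introduction

Bidder-specific reserve prices are a standard way to raise revenue in repeated auctions, and they are provably close to optimal in many Bayesian settings (Hartline and Roughgarden, 2009). When the market changes over time, the seller would like to match the best reserves in hindsight without assuming anything about the bids.

The obstacle is computational. Roughgarden and Wang (2016) showed that optimizing reserves on a list of bid profiles is APX-hard even for one item, and that this hardness carries over to online learning. They gave an efficient learner that earns half of the optimum. Dudík et al. (2017) removed the factor of two by assuming an oracle for the offline problem, and obtained regret $O(ns\sqrt T\log T)$ for $n$ bidders, $s$ units and $T$ rounds.

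The hardness result concerns learners that *play* reserve vectors. A seller who wants the revenue of the best reserves needs only that her auctions be feasible and truthful. We show that this freedom lets her come arbitrarily close to the benchmark in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{RP}$, no learner that plays reserve vectors can do so.

The rest of this section outlines the results. Appendix A discusses earlier work and the ideas we take from it.

### 1.1 Learning with Lookahead

Write $\mathrm{OPT}$ for the total revenue of the best reserve vector in hindsight.

**Looking Ahead.** Consider one item. Keep the $K$ highest bidders, waive the reserve of one of them at random, and run the auction among them. The winner pays at least the $(K+1)$st bid, so nothing is lost by discarding the others. The waiver costs at most a $1/K$ fraction of the revenue.

A member of the top set cannot change that set without leaving it. The reserves may therefore depend on the set without harming incentives, and we can run a separate small learner for each set. These learners need not agree on a bidder's reserve, which removes the hard constraint satisfaction problem. Matroid union extends the argument to all matroids.

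**Informal Theorem 1.1.** *In any matroid of rank $R$, universally truthful auctions can be chosen online to earn $(1-\epsilon)\mathrm{OPT}-n^{O(R/\epsilon)}\log\log T$. For fixed $R$ and $\epsilon$, the algorithm runs in polynomial time.*

**Repairing Allocation Rules.** When the rank is large, there are too many top sets to learn separately. We instead approximate the allocation rule by a low-degree polynomial in indicators of the reserves, and treat the monomials as free parameters. Most parameter values give rules that are neither feasible nor truthful. We repair them so that revenue is bounded below by a concave function, which online gradient ascent can maximize.

**Informal Theorem 1.2.** *Suppose that the rank function can be smoothed so that its marginals are close to polynomials of constant degree. Then, for every fixed $\epsilon$, a polynomial-time truthful auctioneer earns $\mathrm{OPT}-\epsilon RT-\mathrm{poly}(n)\sqrt T$.*

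### 1.2 Main Application: Environments of Large Rank

Table 1 lists the resulting guarantees. The last four rows place no restriction on the rank.

*Table 1. Guarantees against adversarial bids in $[0,1]$. For fixed $\epsilon$, all algorithms run in polynomial time.*

| Environment | Revenue | Truthfulness | Section |
|---|---|---|---|
| matroid of constant rank $R$ | $(1-\epsilon)\mathrm{OPT}-n^{O(R/\epsilon)}\log\log T$ | universal | 2.2 |
| $s$ units, any $s$ | $(1-\epsilon)\mathrm{OPT}-n^{\tilde O(\epsilon^{-3})}\log\log T$ | universal | 3.1 |
| position auction | same as above | in expectation | 3.1 |
| graphic matroid | $\mathrm{OPT}-\epsilon RT-n^{O_\epsilon(1)}\sqrt T$ | in expectation | 3.2 |
| matching market, $O(1)$ kinds per bidder | same as above | in expectation | 3.3 |

### 1.3 Limits

**General Matroids (Section 4.1).** Some assumption on the matroid is necessary. A matroid can hide circuits through which the right reserves discriminate between high and low bidders. Earning $0.85\,\mathrm{OPT}$ then takes $2^{\Omega(n)}$ queries or rounds.

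**Dependence on the Accuracy (Section 4.2).** Our algorithms converge more slowly than the oracle-based algorithm of Dudík et al. (2017). This is unavoidable under a standard cryptographic assumption: no single polynomial number of rounds suffices for all $\epsilon$.

## 2 Lookahead and Oracle-Free Online Learning

The sets of bidders that can be served together are the independent sets of a loopless matroid $\mathcal M$ on $[n]$, where $n\ge2$. Its rank function is $\rho$, and $R=\rho([n])$. For a set function $f$, write $f(i\mid X)=f(X+i)-f(X)$. Let $X^\circ$ be the union of the circuits contained in $X$. The elements of $X\setminus X^\circ$ are the *coloops* of $X$.

Given bids $v\in[0,1]^n$, we order bidders by decreasing bid, with ties going to the smaller index. "Ahead of" and "greedy" refer to this order. An allocation rule $x(v)\in\mathbb R_+^n$ is *feasible* if $\sum_{i\in S}x_i(v)\le\rho(S)$ for all $S$ and $v$. It is *monotone* if each $x_i$ is nondecreasing in $v_i$.

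A feasible vector can be written as a lottery over independent sets in polynomial time (Cunningham, 1984). We require that losers pay nothing and that winners pay between zero and their bids. By Myerson (1981), such an auction is truthful in expectation exactly when its rule is monotone and its expected payments are

$$p_i(v)=\int_0^{v_i}\bigl(x_i(v)-x_i(\theta,v_{-i})\bigr)\,d\theta. \tag{1}$$

It is *universally truthful* if it is truthful for every outcome of its coins. For any monotone rule, feasible or not, let $\mathrm{Rev}(x,v)=\sum_ip_i(v)$.

The *VCG auction with reserves* $r\in[0,1]^n$ serves the greedy basis of $\{i:v_i\ge r_i\}$ and charges (1). Its revenue is $\mathrm{Rev}(r,v)$.

In round $t$, the learner commits to a truthful auction and then observes $v_t$. The sequence of bids is arbitrary and fixed in advance, bidders are myopic, and

$$\mathrm{OPT}=\sup_r\sum_{t=1}^T\mathrm{Rev}(r,v_t).$$

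Arithmetic operations and independence tests take unit time. Throughout, $\epsilon\le1/6$ and $K=\lceil1/\epsilon\rceil$.

### 2.1 Revenue Analysis

We analyze revenue one price level at a time. By (1), $\mathrm{Rev}(x,v)=\int_0^1N_\theta(x)\,d\theta$, where

$$N_\theta(x)=\sum_{i:\,v_i>\theta}\bigl(x_i(v)-x_i(\theta,v_{-i})\bigr).$$

We may ignore the finitely many levels $\theta$ that equal a bid or a reserve. For $D\subseteq C$, define

$$N(C,D)=\rho(C)-\#\{\text{coloops of }C\text{ outside }D\}=\rho(C^\circ)+|D\setminus C^\circ|.$$

**Lemma 2.1.** *Let $C_\theta=\{i:v_i\ge r_i,\ v_i>\theta\}$ and $D_\theta=\{i:v_i\ge r_i>\theta\}$.*

*(a) $\mathrm{Rev}(r,v)=\int_0^1N(C_\theta,D_\theta)\,d\theta$.*

*(b) $N$ is nondecreasing in both arguments.*

*(c) If each element belongs to a random set $Z$ with probability at most $\epsilon$, then $\mathbb E\,N(C,D\setminus Z)\ge(1-\epsilon)N(C,D)$.*

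*Proof.* The winners who bid above $\theta$ form a basis of $C_\theta$. Such a winner would also win by bidding $\theta$ exactly when he is a coloop of $C_\theta$ with reserve below $\theta$. This gives (a).

For (b), add an element $e$ to $C$. If $C$ spans $e$, the rank is unchanged and no coloop is created. Otherwise the rank grows by one and $e$ is the only new coloop. Monotonicity in $D$ and part (c) follow from the second expression for $N$. ∎

Let $\mathcal G_\delta=\{0\}\cup\{(1-\epsilon)^j:0\le j\le\lceil\epsilon^{-1}\ln(1/\delta)\rceil\}$. Applied to bids and reserves, $\lfloor\cdot\rfloor$ denotes rounding down to this grid.

**Lemma 2.2.** *For $v'\in\{v,\lfloor v\rfloor\}$, we have $\mathrm{Rev}(\lfloor r\rfloor,v')\ge(1-\epsilon)\mathrm{Rev}(r,v)-\delta R$.*

*Proof.* A bidder who meets his reserve still does so after rounding. If $\theta>\delta$ and $z>\theta/(1-\epsilon)$, then $\lfloor z\rfloor>\theta$. So the two sets of the rounded instance at level $\theta$ contain those of the original instance at level $\theta/(1-\epsilon)$. Apply Lemma 2.1(b), integrate over $\theta>\delta$, and use $N\le R$. ∎

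For matroids of large rank, we will replace $\rho$ by a simpler function. This function must approximate $\rho$, and it must also preserve the competition created by circuits.

**Definition 2.3 (Smoothing).** A *$\gamma$-smoothing on* $H\subseteq[n]$ is a monotone submodular function $f$ on subsets of $H$, with $f(\emptyset)=0$, such that for all $X\subseteq H$,

$$f(X)\le\rho(X)+\gamma|X|
\qquad\text{and}\qquad
f(X)-\sum_{i\in X^\circ}f(i\mid X-i)\ge\rho(X)-\gamma|H|.$$

The rank function is itself a $0$-smoothing.

Let $\mathcal M^K$ be the matroid whose independent sets are the unions of $K$ independent sets of $\mathcal M$. By Edmonds (1965), $H$ is independent in $\mathcal M^K$ if and only if $|S|\le K\rho(S)$ for all $S\subseteq H$. In that case, a partition $H=H_1\cup\dots\cup H_K$ into independent sets can be found in polynomial time. For each such $H$, fix a partition computed from $H$ alone.

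**Definition 2.4 (Lookahead Rule).** Fix an index $\ell\in[K]$. For each basis $H$ of $\mathcal M^K$, fix reserves $r^H$ and a smoothing $f_H$. On bids $v$, let $H=H(v)$ be the greedy basis of $\mathcal M^K$, and let

$$Y=H_\ell\cup\{i\in H:v_i\ge r^H_i\}.$$

The rule $x^\ell$ gives each $i\in Y$ the amount $f_H(i\mid\{j\in Y:j\text{ is ahead of }i\})$. All other bidders get nothing.

**Lemma 2.5 (Lookahead Lemma).** *Each $x^\ell$ is monotone, and its revenue at $v$ depends on the reserves only through $r^{H(v)}$. If every $f_H$ is a $\gamma$-smoothing and every $r^H$ is the restriction of one vector $r$, then for uniformly random $\ell$,*

$$\mathbb E_\ell\,\mathrm{Rev}(x^\ell,v)\ge(1-\epsilon)\mathrm{Rev}(r,v)-2\gamma KR.$$

*Proof.* A greedy basis does not change when one of its members raises his bid. So if $i\in Y$ raises his bid, $H$ and $Y$ are unchanged and the set ahead of him shrinks. Submodularity gives monotonicity. Likewise, a bidder who lowers his bid either ends up outside the greedy basis or leaves it unchanged. Hence (1) involves only $r^{H(v)}$.

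Fix a level $\theta$. Put $U=\{i:v_i>\theta\}$, $W=Y\cap U$, $O=U\setminus H$ and $D'=D_\theta\setminus H_\ell$.

We first show that the waived bidders span the discarded ones. Each $e\in O$ forms a circuit of $\mathcal M^K$ with some $Q_e\subseteq H\cap U$. Edmonds' condition fails for this circuit, so $|Q_e|\ge K\rho(Q_e+e)$. The $K$ independent sets $H_j\cap Q_e$ partition $Q_e$, so each of them is a basis of $Q_e+e$ in $\mathcal M$. Let $Q=\bigcup_{e\in O}Q_e$. Then $H_\ell\cap Q\subseteq W$ spans $O$.

Now let a bidder $i\in U$ lower his bid to $\theta$. If $i\in Q$, he becomes the last element of a circuit of $\mathcal M^K$ and gets nothing. He also gets nothing if $i\notin W$ or $i\in D'$. In all other cases he gets at most $f_H(i\mid W-i)$. The allocations to $U$ telescope to $f_H(W)$, and every marginal is at most $1+\gamma$. Therefore

$$
\begin{aligned}
N_\theta(x^\ell)&\ge f_H(W)-\sum_{i\in W\setminus(Q\cup D')}f_H(i\mid W-i)\\
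&\ge\rho(W)-\#\{\text{coloops of }W\text{ outside }Q\cup D'\}-2\gamma|H|.
\end{aligned}
$$

Since $W\cap Q$ spans $O$, we have $\rho(W\cup O)=\rho(W)$. For the same reason, every coloop of $W$ outside $Q$ is a coloop of $W\cup O$. As $C_\theta\subseteq W\cup O$, Lemma 2.1(b) gives

$$N_\theta(x^\ell)+2\gamma KR\ \ge\ N(W\cup O,D')\ \ge\ N(C_\theta,D_\theta\setminus H_\ell).$$

Average over $\ell$ using Lemma 2.1(c), and integrate over $\theta$. ∎

### 2.2 Matroids of Small Rank

With $f_H=\rho$, the lookahead rule is a deterministic truthful auction. Algorithm 1 learns its reserves by multiplicative weights (Freund and Schapire, 1997).

> **Algorithm 1: Lookahead with Multiplicative Weights**
>
> Let $\mathcal G=\mathcal G_{1/T}$. For every set $H$ and every $r\in\mathcal G^H$, initialize $w_H(r)=1$.
>
> For $t=1,\dots,T$:
> 1. Draw $\ell\in[K]$ uniformly. For each $H$, draw $r^H$ with probability proportional to $w_H$.
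> 2. Run the lookahead auction with $f_H=\rho$ and payments (1).
> 3. For $H=H(v_t)$, multiply each $w_H(r)$ by $(1+\epsilon)^{g(r)/R}$, where $g(r)$ is the revenue that $r^H=r$ would have earned.

Weights and draws are generated only when needed, so a round takes time $|\mathcal G|^{KR}\,\mathrm{poly}(n,K)$.

**Theorem 2.6.** *In every matroid, Algorithm 1 runs universally truthful auctions, and its expected revenue is at least*

$$(1-3\epsilon)\,\mathrm{OPT}-n^{KR}KR^2\epsilon^{-1}\ln|\mathcal G|-R.$$

*Proof.* Condition on the draws of $\ell$, and consider the rounds in which $H(v_t)=H$. Let $G$ be the algorithm's expected revenue in these rounds, and let $G^*$ be the revenue of a fixed vector in $\mathcal G^H$. Since $(1+\epsilon)^z\le1+\epsilon z$ on $[0,1]$, the final total weight lies between $(1+\epsilon)^{G^*/R}$ and $|\mathcal G|^{KR}e^{\epsilon G/R}$. Thus

$$G\ge(1-\epsilon)G^*-KR^2\epsilon^{-1}\ln|\mathcal G|.$$

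Given any $r$, use the restriction of $\lfloor r\rfloor$ for each of the at most $n^{KR}$ sets $H$. Sum over $H$, and apply Lemma 2.5 with $\gamma=0$ and then Lemma 2.2. ∎

The factor $n^{KR}$ can be replaced by the number of distinct sets $H(v_t)$ that occur.

### 2.3 Local Matroids

We now give a condition under which the exponent does not depend on the rank.

**Definition 2.7 (Local Class).** A class of matroids is *local* if for every $\gamma>0$ there are an integer $d$ and a polynomial-time algorithm with the following property. Given a matroid in the class and a set $H$, the algorithm outputs multilinear polynomials $P_{H,i}$ of degree at most $d$, one for each $i\in H$. For some $\gamma$-smoothing $f_H$ on $H$, they satisfy

$$f_H(i\mid X)\le P_{H,i}(\mathbf 1_X)\le f_H(i\mid X)+\gamma\qquad\text{for all }X\subseteq H-i.$$

In this subsection the grid is $\mathcal G=\mathcal G_\epsilon$. A *raw rule* is any map $x:[0,1]^n\to\mathbb R^n$ that depends only on $\lfloor v\rfloor$. Define

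$$
\mathrm{ex}(v)=\max_{S\subseteq[n]}\Bigl(\sum_{i\in S}x_i(v)-\rho(S)\Bigr),
\qquad
a_i(v)=\min_{z\in[v_i,1]}\bigl(x_i(z,v_{-i})-\mathrm{ex}(z,v_{-i})\bigr).
$$

The *repair* of $x$ is the rule $\hat x_i=(a_i)_+$. The *surrogate revenue* of $x$ is

$$\Phi_v(x)=\sum_i\Bigl(v_ia_i(v)-\int_0^{v_i}\bigl(x_i(z,v_{-i})\bigr)_+\,dz\Bigr).$$

**Lemma 2.8.** *The repair $\hat x$ is monotone and feasible, and $\mathrm{Rev}(\hat x,v)\ge\Phi_v(x)$. The function $\Phi_v$ is concave, and it is $n(n+2)$-Lipschitz in the supremum norm.*

*Proof.* Raising $v_i$ shrinks the range of the minimum, so $\hat x$ is monotone. Note that $\mathrm{ex}\ge0$. If $S$ is a nonempty subset of the support of $\hat x(v)$, then

$$\sum_{i\in S}\hat x_i(v)\le\sum_{i\in S}x_i(v)-\mathrm{ex}(v)\le\rho(S),$$

which gives feasibility. The revenue bound follows from (1), because $a_i\le\hat x_i\le(x_i)_+$.

As a function of $x$, the excess $\mathrm{ex}$ is convex and $n$-Lipschitz. So $a_i$ is concave and $(n+1)$-Lipschitz. Each integral in $\Phi_v$ is convex and $1$-Lipschitz. ∎

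**Theorem 2.9.** *For every local class and every fixed $\epsilon$, there is a polynomial-time learner whose auctions are truthful in expectation and whose expected revenue is at least $\mathrm{OPT}-8\epsilon RT-n^{O(1)}\sqrt T$. The exponents depend only on $\epsilon$ and the class.*

*Proof.* Apply Definition 2.7 with $\gamma=\epsilon/K$, and fix reserves $r$. Let $x^*(v)=\mathbb E_\ell\,x^\ell(\lfloor v\rfloor)$, where $x^\ell$ is the lookahead rule with reserves $\lfloor r\rfloor$ and smoothings $f_H$. By (1) and monotonicity, $\mathrm{Rev}(x^*,v)\ge\mathbb E_\ell\,\mathrm{Rev}(x^\ell,\lfloor v\rfloor)$. Lemmas 2.5 and 2.2 then give

$$\mathrm{Rev}(x^*,v)\ge\mathrm{Rev}(r,v)-5\epsilon R.$$

Define $\tilde x$ in the same way as $x^*$, with $P_{H,i}$ in place of the marginals of $f_H$. For $H=H(\lfloor v\rfloor)$,

$$x^*_i(v)\le\tilde x_i(v)\le x^*_i(v)+\gamma\,\mathbf 1[i\in H]. \tag{2}$$

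By submodularity, every set $S$ satisfies

$$\sum_{i\in S}\tilde x_i(v)\le f_H(S\cap H)+\gamma|S\cap H|\le\rho(S)+2\gamma|S\cap H|\le(1+2\epsilon)\rho(S).$$

So the raw rule $x^r=\tilde x/(1+2\epsilon)$ has zero excess everywhere. Since $x^*$ is monotone, the quantities $a_i$ for $x^r$ satisfy $a_i(v)\ge x_i^*(v)/(1+2\epsilon)$. A bidder outside $H$ stays outside at every lower bid, so the error in (2) affects at most $KR$ of the integrals in $\Phi_v$. Hence

$$\Phi_v(x^r)\ge\frac{\mathrm{Rev}(x^*,v)-\gamma KR}{1+2\epsilon}\ge\mathrm{Rev}(r,v)-8\epsilon R. \tag{3}$$

We next place all the rules $x^r$ in one linear family. For fixed $v$, the value $x^r_i(v)$ is a multilinear polynomial of degree at most $d+1$ in the indicators $\mathbf 1[\lfloor v_j\rfloor\ge\lfloor r_j\rfloor]$. It is bounded by $2$ on the Boolean cube, so its coefficients have absolute value at most $2^{d+2}$. They can be computed from $\lfloor v\rfloor$ without knowing $r$.

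Write each indicator as $\sum_{z\in\mathcal G,\,z\le v_j}\mathbf 1[\lfloor r_j\rfloor=z]$ and expand. This gives

$$x^r_i(v)=\phi_i(v)\cdot w(r),\qquad w(r)\in\{0,1\}^m,\qquad m\le(n|\mathcal G|+1)^{d+1},$$

where $\phi_i(v)$ is computable in polynomial time and $\|\phi_i(v)\|_\infty\le2^{d+2}$.

For $w\in[0,1]^m$, let $x^{(w)}_i(v)=\phi_i(v)\cdot w$. The learner runs projected online gradient ascent on the concave functions $w\mapsto\Phi_{v_t}(x^{(w)})$. In round $t$, it plays the repair of $x^{(w_t)}$.

On a domain of diameter $\sqrt m$, with $L$-Lipschitz payoffs, gradient ascent has regret at most $L\sqrt{mT}$ (Zinkevich, 2003). Here $L=n(n+2)2^{d+2}\sqrt m$. Together with Lemma 2.8 and (3), this proves the revenue bound.

The allocation, the payments and a supergradient require the excess at $O(n|\mathcal G|)$ profiles. Each excess is found by minimizing a submodular function, which takes polynomial time. ∎

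## 3 Environments of Large Rank

### 3.1 Multi-Unit and Position Auctions

With $s$ identical units, $N(C,D)$ equals $s$ if $|C|>s$, and equals $|D|$ otherwise. We split the market at random into markets of constant rank. A few units are withheld, so that competition survives the split.

**Construction of the Markets:** Let $b_0=\lceil2\epsilon^{-2}\ln(1/\epsilon)\rceil$. If $s<2b_0$, keep a single market with $b=s$ units. Otherwise, open $q=\lfloor s/b_0\rfloor$ markets with $b=\lfloor(1-\epsilon)s/q\rfloor$ units each. Assign the bidders to markets independently and uniformly. In both cases $b<2b_0$, and at most $s$ units are offered.

**Lemma 3.1.** *Running VCG with reserves $r$ in every market earns at least $(1-3\epsilon)\mathrm{Rev}(r,v)$ in expectation.*

*Proof.* Assume $s\ge2b_0$. Since $s/q\ge b_0\ge1/\epsilon$, we have $qb\ge(1-2\epsilon)s$. The Chernoff bound gives

$$\Pr[\mathrm{Bin}(s,1/q)\le b]\le e^{-\epsilon^2b_0/2}\le\epsilon.$$

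Fix a level $\theta$. If $|C_\theta|>s$, each market receives more than $b$ members of $C_\theta$ with probability at least $1-\epsilon$. The expected total count at this level is then at least $(1-\epsilon)qb\ge(1-3\epsilon)s$.

Otherwise $|D_\theta|\le s$. A market that receives $j$ members of $D_\theta$ has count at least $\min(j,b)$. Let $h(u)=q\,\mathbb E\min(\mathrm{Bin}(u,1/q),b)$. This function has decreasing increments, $h(0)=0$ and $h(s)\ge(1-3\epsilon)s$. So $h(|D_\theta|)\ge(1-3\epsilon)|D_\theta|$. Integrate over $\theta$. ∎

**Theorem 3.2.** *For $s$-unit auctions, there is a learner that runs universally truthful auctions and earns at least*

$$(1-6\epsilon)\,\mathrm{OPT}-n^{O(\epsilon^{-3}\log(1/\epsilon))}\log\log T$$

*in expectation. A round takes time $\mathrm{poly}(n)\,(\epsilon^{-1}\log T)^{O(\epsilon^{-3}\log(1/\epsilon))}$.*

*Proof.* Draw the markets once, and run Algorithm 1 in each of them. Apply Theorem 2.6 with rank at most $b$, and then Lemma 3.1. ∎

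A position auction has slots with click probabilities $1\ge\alpha_1\ge\dots\ge\alpha_n\ge\alpha_{n+1}=0$. VCG with reserves gives slot $j$ to the $j$th bidder who meets his reserve. This rule is the sum over $s$ of the $s$-unit rules, with weights $\alpha_s-\alpha_{s+1}$.

Run one learner for each $s$, and combine their rules with the same weights. The result is monotone, and any $j$ bidders receive at most $\alpha_1+\dots+\alpha_j$ in total. It can therefore be realized by a lottery over slot assignments (see Devanur et al., 2015). Since (1) is linear in the rule, we obtain the following.

**Corollary 3.3.** *The guarantee of Theorem 3.2 holds for position auctions, with truthfulness in expectation.*

### 3.2 Graphic Matroids

Here the bidders are the edges of a multigraph, and the winners must form a forest. A single long cycle can set the prices of many bidders. We therefore smooth the rank so that two large components behave as if they were connected.

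**Construction of $f_H$:** Let $\beta=\gamma/4$, and consider the graph with edge set $H$ and no isolated vertices. Call a vertex *heavy* if its degree exceeds $1/\beta$. Mark every heavy vertex, and mark every other vertex independently with probability $\beta$. Let $f_H(X)$ be the expected rank of $X$ after all marked vertices are identified.

**Lemma 3.4.** *Graphic matroids are local, with $d=O(\gamma^{-2}\log(1/\gamma))$.*

*Proof.* The function $f_H$ is an average of rank functions, and $f_H\le\rho$. The expected number of marked vertices is at most $4\beta|H|$, so $f_H\ge\rho-\gamma|H|$. An edge $i$ on a cycle of $X$ has $f_H(i\mid X-i)=0$. Hence $f_H$ is a $\gamma$-smoothing.

If $X$ connects the endpoints of $i$, then $f_H(i\mid X)=0$. Otherwise,

$$f_H(i\mid X)=1-(1-q_1)(1-q_2),$$

where $q_1$ and $q_2$ are the probabilities that the components of the two endpoints contain no marked vertex.

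Explore each component by querying which edges belong to $X$. Abandon an exploration when it finds a heavy vertex or more than $L=\lceil\beta^{-1}\ln(1/\beta)\rceil$ vertices. In that case the corresponding $q$ is at most $\beta$, and we replace it by zero. Output zero if a completed exploration contains both endpoints, and otherwise output the value of the formula.

If the endpoints are connected, the output is zero. In every case it lies between $f_H(i\mid X)-2\beta$ and $f_H(i\mid X)$. The procedure is a decision tree of depth at most $2L/\beta$, so its output is a polynomial of at most that degree. Adding $2\beta$ gives $P_{H,i}$. ∎

### 3.3 Matching Markets

Here goods come in kinds $j$, with integer supplies $c_j\ge1$. Bidder $i$ wants one unit of any kind in a public set $\Gamma_i$, where $|\Gamma_i|\le\Delta$. Any number of bidders may accept the same kind. Write $c(B)=\sum_{j\in B}c_j$.

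**Construction of $f_H$:** We use constants $\beta$, $\kappa$ and $\eta$ in $(0,1/2)$, chosen sufficiently small in that order. Discard each kind that is accepted by no member of $H$, or by more than $c_j/\beta$ members. Let $J$ be the set of remaining kinds. For prices $\pi\in[0,1]^J$ and weights $y\in[0,1]^H$, define

$$
u_i(\pi)=\eta\ln\Bigl(1+\sum_{j\in\Gamma_i\cap J}e^{(1-\pi_j)/\eta}\Bigr),
\qquad
F_y(\pi)=\sum_{j\in J}c_j\bigl((1-\beta)\pi_j+\eta\pi_j^2\bigr)+\sum_{i\in H}y_iu_i(\pi).
$$

We identify sets with their indicator vectors, and put $f_H(X)=\min_\pi F_X(\pi)$.

**Lemma 3.5.** *For every fixed $\Delta$, matching markets are local.*

*Proof.* Write $f=f_H$.

*Submodularity.* Clearly $f(\emptyset)=0$ and $f$ is monotone. Each $u_i$ is nonincreasing and has nonpositive mixed partial derivatives. Term by term, this gives

$$F_{X\cup X'}(\pi\vee\pi')+F_{X\cap X'}(\pi\wedge\pi')\le F_X(\pi)+F_{X'}(\pi').$$

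So $f$ is submodular.

*Closeness to the rank.* Let $g(X)$ be the size of a maximum fractional matching of $X$ into $J$, with supplies $(1-\beta)c_j$. The kinds discarded for being popular have total supply at most $\beta\Delta|H|$. Hence

$$\rho(X)-\beta(\Delta+1)|H|\le g(X)\le\rho(X).$$

By linear programming duality, $g(X)$ is the minimum over $\pi\in[0,1]^J$ of

$$(1-\beta)\sum_jc_j\pi_j+\sum_{i\in X}\max\bigl(\{0\}\cup\{1-\pi_j:j\in\Gamma_i\cap J\}\bigr).$$

A minimizer satisfies $\sum_jc_j\pi_j\le2|X|$. With $\eta'=\eta(2+\ln(\Delta+1))$, it follows that

$$g(X)\le f(X)\le g(X)+\eta'|X|. \tag{4}$$

*Circuits.* Let $A=X^\circ$, and obtain $A'$ by deleting each member of $A$ independently with probability $\kappa$. Submodularity and (4) give

$$\kappa\sum_{i\in A}f(i\mid X-i)\le f(A)-\mathbb Ef(A')\le g(A)-\mathbb Eg(A')+\eta'|H|. \tag{5}$$

Let $J_A$ consist of the kinds in $J$ accepted by some member of $A$. Let $\nu_A(B)$ count the members of $A$ who accept a kind in $B$. We claim that $\nu_A(B)\ge c(B)+1$ for every nonempty $B\subseteq J_A$.

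By König's theorem, $\rho(A)=c(B_0)+\#\{i\in A:\Gamma_i\not\subseteq B_0\}$ for a set $B_0$ that minimizes this expression. A bidder counted by the second term would be a coloop of $A$, and $A$ has none. So $\rho(A)$ is the total supply of the kinds that $A$ accepts. Since $\rho(A-i)=\rho(A)$, each set $A-i$ can exhaust this supply. Choosing $i$ to accept a kind in $B$ proves the claim.

The max-flow min-cut theorem gives

$$g(A)-g(A')\le\max_{B\subseteq J_A}\bigl[(1-\beta)c(B)-\nu_{A'}(B)\bigr].$$

Call two kinds adjacent if a member of $H$ accepts both. The bracket is additive over the connected components of $B$.

Let $B$ be connected, with $c(B)=t$. Its bracket is at most $t$. By the claim, the bracket is positive only if more than $1+\beta t$ of the at most $t/\beta$ bidders who accept a kind in $B$ are deleted. This has probability at most $2^{t/\beta}\kappa^{1+\beta t}$.

A given kind lies in at most $2^{\Delta t/\beta}$ such sets $B$, because a search from that kind identifies $B$ with at most $\Delta t/\beta$ membership tests. As $|J|\le\Delta|H|$, inequality (5) yields

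$$\sum_{i\in X^\circ}f(i\mid X-i)\le|H|\Bigl(\Delta\sum_{t\ge1}t\bigl(2^{(\Delta+1)/\beta}\kappa^\beta\bigr)^t+\frac{\eta'}{\kappa}\Bigr).$$

Choosing $\beta$, then $\kappa$, then $\eta$ small enough makes $f$ a $\gamma$-smoothing. All three choices depend only on $\gamma$ and $\Delta$.

*Low degree.* The function $F_y$ is strictly convex, so it has a unique minimizer $\pi(y)$. By the envelope theorem,

$$f(i\mid X)=\int_0^1u_i\bigl(\pi(\mathbf 1_X+\tau\mathbf 1_i)\bigr)\,d\tau. \tag{6}$$

Put $\sigma_{ij}=-\partial u_i/\partial\pi_j\in[0,1]$ and $\lambda=(2\eta+1/(\beta\eta))^{-1}$. The minimizer is a fixed point of the map

$$\pi_j\mapsto\mathrm{clip}_{[0,1]}\Bigl(\pi_j-\lambda\Bigl(1-\beta+2\eta\pi_j-\frac1{c_j}\sum_{i:\,j\in\Gamma_i}y_i\sigma_{ij}(\pi)\Bigr)\Bigr).$$

We have $\partial_j\sigma_{ij}=-\sigma_{ij}(1-\sigma_{ij})/\eta$, and $\partial_{j'}\sigma_{ij}=\sigma_{ij}\sigma_{ij'}/\eta$ for $j'\ne j$. Also $\sum_j\sigma_{ij}\le1$, and the weights $y_i/c_j$ in each sum total at most $1/\beta$. So the Jacobian before clipping has nonnegative entries and row sums at most $1-2\lambda\eta$. The map is therefore a contraction in the supremum norm, and a constant number of iterations from zero approximates $\pi(y)$ to any constant accuracy.

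Replace the clipping function, the $\sigma_{ij}$ and the $u_i$ by Bernstein polynomials on their bounded domains. Each has at most $\Delta$ arguments, and the replacements keep the iterates in $[0,1]^J$. The errors can be made uniformly small with degrees that depend only on $\gamma$ and $\Delta$.

Substituting into (6) gives a polynomial of constant degree in $\mathbf 1_X$ that is within $\gamma/2$ of $f(i\mid X)$. Expand it, make it multilinear, and add $\gamma/2$. ∎

Combining the two lemmas with Theorem 2.9, and rescaling $\epsilon$, gives the following.

**Theorem 3.6.** *Fix $\epsilon$ and $\Delta$. In graphic matroids and in matching markets, a polynomial-time learner runs auctions that are truthful in expectation and earns at least $\mathrm{OPT}-\epsilon RT-n^{O(1)}\sqrt T$.*

## 4 Limits of Oracle-Free Learning

Both results in this section apply to every learner whose auctions are truthful in expectation. We use one consequence of (1). Once the other bids are fixed, a bidder's expected allocation and payment are those of a mixture of posted prices, with total weight $x_i(1,v_{-i})$.

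### 4.1 General Matroids

**Theorem 4.1.** *There is $c>0$ such that the following holds for all large $n$ divisible by $50$ and all $T\le2^{cn}$. Suppose that a learner is truthful on every matroid, and accesses the matroid through at most $2^{cn}$ independence queries in total. Then, for some matroid and some bid sequence, its expected revenue is at most $0.85\,\mathrm{OPT}-cnT$.*

*Proof.* Let $n=50h$ and $a=1/20$. Divide the bidders into $10h$ *keys* and $20h$ *pairs*. All of the following random choices are independent.

In each round, each key bids $1$ with probability $a$, and bids $a$ otherwise. In each pair, a uniformly chosen member is *active* and the other bids zero. The active member bids $a$ with probability $2/3$, and $2a/3$ otherwise. Let $F_t$ be the set of active bidders who bid $a$ in round $t$. Finally, let $X$ be a uniformly random set of $h$ keys.

Let $\mathcal E$ be the event that at most $h$ keys bid $1$ in each round, that $|F_t|\ge13h$ for all $t$, and that $|F_t\cup F_{t'}|\ge22h$ for all $t\ne t'$. The corresponding means are $h/2$, $40h/3$ and $200h/9$. For small $c$, Hoeffding's inequality gives $\Pr[\mathcal E]\ge1-2^{-\Omega(h)}$.

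*The matroid.* On $\mathcal E$, call a set independent if it has at most $22h$ elements and contains none of the sets $X\cup F_t$. Any two distinct minimal dependent sets have a union of size at least $22h+2$. Deleting one element from that union leaves a dependent set, so the circuit axioms hold. Outside $\mathcal E$, use the uniform matroid $\mathcal U$ of rank $22h$.

*The benchmark.* Set reserve $a$ for the keys in $X$, reserve $1$ for the other keys, and reserve $2a/3$ for the members of pairs. On $\mathcal E$, at most $22h$ bidders meet their reserves in round $t$, and the only circuit among them is $X\cup F_t$.

All these bidders win, except for one member of the circuit. Winners in the circuit pay at least $a$, and the other winners pay at least their reserves. The expected revenue per round is therefore at least

$$a\Bigl(h+\frac{40h}3-1\Bigr)+9ah+\frac{2a}3\cdot\frac{20h}3-o(1)=\frac{250}9ah-O(1).$$

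*The learner.* First run the learner on $\mathcal U$. Given the active bidders, all bids are independent. A posted price earns at most $a$ from a key and at most $2a/3$ from an active bidder. So the learner earns at most $\frac{210}9ah$ per round in expectation.

This execution is independent of $X$. On $\mathcal E$, a query distinguishes the true matroid from $\mathcal U$ only if it has at most $22h$ elements and contains some $X\cup F_t$. Such a query includes at most $9h$ keys. A fixed set of at most $9h$ keys contains $X$ with probability at most $0.9^h$. By a union bound, the two executions agree except with probability $2^{-\Omega(h)}$.

Since $210/250<0.85$, the claimed inequality holds on average over the construction when $c$ is small. Hence it holds for some outcome. ∎

The matroid has rank $0.44n$, so the exponential dependence on $R$ in Theorem 2.6 is necessary.

### 4.2 Dependence on the Accuracy

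In a single-item auction, the price offered to one bidder depends on whether *any* rival meets his reserve. We use this to encode agnostic learning of disjunctions.

**Theorem 4.2.** *Suppose that a single-item learner for $n+1$ bidders earns at least $\mathrm{OPT}-\epsilon T$ in expectation on every sequence of length $T$. Consider any distribution on examples $(S,y)$, where $S\subseteq[n]$, $|S|=k$ and $y\in\{0,1\}$. One simulation of the learner on at most $T$ examples gives a randomized predictor whose expected error is at most*

$$\min_{L\subseteq[n]}\Pr\bigl[\mathbf 1[S\cap L\ne\emptyset]\ne y\bigr]+4\sqrt{k\epsilon}.$$

*Proof.* Let $\delta=\sqrt{k\epsilon}$. We may assume that $\delta<1/2$. Let $F$ be the distribution on $[1-\delta,1]$ with $\Pr[v\ge z]=(1-\delta)/z$. It has an atom of mass $1-\delta$ at $1$.

Turn an example into bids as follows. Bidder $n+1$, the *target*, bids $(1+y)/2$. The members of $S$ draw independent bids from $F$, conditioned on at most one of them bidding $1$. Everyone else bids zero. Call the profile *low* if no member of $S$ bids $1$. This has probability

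$$\mu=\frac{\delta}{\delta+k(1-\delta)}\ge\frac\delta k.$$

Train the learner on such profiles, and take its auction from a uniformly random round. To predict on $S$, draw a low profile, set the target's bid to $1/2$, and predict $0$ exactly when the target wins. Let $\mathrm{err}$ be the expected error.

We first bound the learner's revenue. Fix $j\in S$, and condition on the other bids. If no other member of $S$ bids $1$, then $v_j\sim F$. Every posted price earns at most $1-\delta$ under $F$, so

$$\mathbb E\,p_j\le\mathbb E\bigl[x_j\,\mathbf 1[v_j=1]\bigr]. \tag{7}$$

If another member of $S$ bids $1$, we use $p_j\le x_j$. We bound the target's payment in the same way on profiles that are not low. As there is only one item, all these payments total at most $1-\mu$ in expectation.

On a low profile, let $\alpha$ be the probability that the target wins by bidding $1/2$. By (1), he pays at most $\alpha/2$ if $y=0$, and at most $1-\alpha/2$ if $y=1$. So the learner's average revenue is at most

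$$1-\mu+\mu\Bigl(\frac{1+\mathbb Ey}2-\frac{\mathrm{err}}2\Bigr).$$

Now fix $L$, and let $\mathrm{err}_L$ be the error of its disjunction. Use reserve $1/2$ for the target, $1-\delta$ for the members of $L$, and $1$ for everyone else.

When no other member of $S$ bids $1$, bidder $j\in S$ faces a price in $[1-\delta,1]$, and he wins ties against the target. So (7) holds with equality, and a bid of $1$ wins. The members of $S$ therefore pay at least $1-\mu$ in expectation.

On a low profile, the target pays $1/2$ if $S\cap L=\emptyset$, and at least $(1-\delta)y$ otherwise. Thus these reserves earn at least

$$1-\mu+\mu\Bigl(\frac{1+\mathbb Ey}2-\frac{\mathrm{err}_L}2-\delta\Bigr).$$

Comparing the two bounds gives $\mathrm{err}\le\mathrm{err}_L+2\delta+2\epsilon/\mu\le\mathrm{err}_L+4\sqrt{k\epsilon}$. ∎

We apply this with the local pseudorandom generator assumption used by Daniely and Vardi (2021). It states that for every $c$ there is a predicate $\Pi:\{0,1\}^k\to\{0,1\}$, with $k$ constant, that has the following property. Draw a hidden uniform $z\in\{0,1\}^n$, and $n^c$ independent uniform $k$-tuples $S$ of distinct indices. Then no polynomial-time algorithm, given the tuples, distinguishes the labels $\Pi(z_S)$ from fair coins with advantage greater than $1/3$.

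**Corollary 4.3.** *Under this assumption, for every $c$ there is $\epsilon>0$ such that no polynomial-time single-item learner guarantees $\mathrm{OPT}-\epsilon T$ at horizon $T=n^c$.*

*Proof.* Take the predicate for exponent $c+1$. It must be balanced, since otherwise the frequency of the labels would distinguish. Negating it if necessary, assume that $\Pi(0,\dots,0)=0$.

With probability $1-o(1)$ over $z$, the string $z_S$ is within $o(1)$ of uniform. The disjunction given by $L=\{j:z_j=1\}$ then has error $1/2-2^{-k}+o(1)$.

Choose $\epsilon$ so that $4\sqrt{k\epsilon}=2^{-k-1}$. Theorem 4.2 gives a predictor with constant advantage on pseudorandom labels. Rounding its bids down to $n$ bits preserves (7) and changes the other estimates by $o(1)$. On random labels, the advantage is zero. Training and testing on a sufficiently large constant number of disjoint blocks distinguishes the two cases. ∎

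## 5 Conclusion

We have shown that a seller can approach the revenue of the best bidder-specific reserves without being able to compute them. In multi-unit auctions, position auctions and several other matroid environments, this takes polynomial time for each fixed accuracy, against arbitrary bids and with exact truthfulness.

Several questions remain. Our guarantees for graphic matroids and matching markets are additive, and their exponents are large. We do not know whether multiplicative guarantees hold there, or whether the bound on $\Delta$ can be removed. For general matroids, the best factor attainable with polynomially many queries lies between $1/2$ and $0.85$. Finally, our results do not cover item pricing or level auctions, the other two classes studied by Dudík et al. (2017). In a level auction, a very low bid can set a high price, so Lemma 2.5 does not apply.

## A Further Related Work

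**Online Learning.** Avoiding hardness by leaving the benchmark class is known as improper learning, and goes back to Pitt and Valiant (1988). Hazan et al. (2012) and Christiano (2014) use convex relaxations to compete online with NP-hard benchmarks. In those problems, any prediction is legal. An auction must also satisfy constraints that link exponentially many bid profiles, and Lemmas 2.5 and 2.8 supply these.

The exploration in Lemma 3.4 adapts the estimator of connected components of Chazelle et al. (2005). Hiding sets of low rank in a nearly uniform matroid, as in Theorem 4.1, follows the approach of Balcan and Harvey (2011).

**Auction Design.** Our benchmark uses *eager* reserves, whose optimization was shown to be NP-hard by Paes Leme et al. (2016). Offline, Derakhshan et al. (2019) obtain a factor of $0.684$ for one item, and Derakhshan et al. (2021) obtain $0.63$ for several units. Niazadeh et al. (2021) and arXiv:2612.26992 give approximate-regret guarantees under bandit feedback. All these algorithms output reserve vectors, so the hardness result of Roughgarden and Wang (2016) applies to them.

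Lemma 2.1(b) is a form of the revenue monotonicity of VCG in matroids (Dughmi et al., 2009). Lemma 2.2 parallels the discretization of Dudík et al. (2017) for multi-unit auctions.

Lookahead auctions are due to Ronen (2001). Dobzinski et al. (2011) analyze them using a random top bidder as a fallback buyer, and our waiver is a matroid version of that device. These auctions use a known prior, conditioned on all the lower bids. Against the optimal auction for correlated bidders, they lose a constant factor however many bidders they keep (Dobzinski and Uziely, 2018). Lemma 2.5 shows that against reserve prices the loss tends to zero. It also shows that the learned parameters need only depend on the identities of the top bidders, which is what makes adversarial learning possible.

Wang et al. (2024) train menus with a penalty for over-allocation and then restore feasibility by integer programming. Lemma 2.8 follows the same plan in single-parameter settings, with a polynomial-time repair whose loss is bounded by the penalty.
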